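# Following the Last Honest Expert: A Computational Barrier in Learning with Sequential Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction in which forecasts for each item arrive one after another from $n$ experts, an unknown $k$ of whom are honest. We ask whether a learner's final prediction can be as accurate as the last honest forecast. With unlimited computation, regret $O(\sqrt{mk\log(2n/k)})$ over $m$ items is achievable. Our main result is that, if learning parity with noise in dimension $N$ cannot be solved in time $2^{O(N^{4/5})}$, then no polynomial-time learner has regret $\mathrm{poly}(n)\,m^{1-\delta}$ for any $\delta>0$. This holds even when every honest expert is exactly Bayesian, the arrival order is announced in advance, and the last honest forecast is the true probability of the label given everything observed. In contrast, if honest experts arrive at known rates that attackers cannot anticipate, a prediction market attains the bound above efficiently.

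## 1 Introduction

Recommendation and forecasting systems collect advice from accounts they cannot vouch for. The advice on an item arrives over time, and a sincere contributor takes earlier contributions into account. A system that knew the sincere contributors would have an easy job, since it could repeat whichever of them spoke last.

Kutty and Sami [1] model this setting with a mixture of Bayesian and adversarial experts. They simulate a prediction market and obtain an $O(n\sqrt m\log m)$ bound. As they point out, their accounting is myopic: each forecast is scored by its immediate effect on the price. This can differ from its effect on the final prediction. An attacker who announces information just before an honest expert does is paid for a change that would have happened anyway. It can then spend the proceeds on items where no honest expert follows.

In this paper, we ask whether any efficient algorithm has a comparable guarantee for the *final* prediction, measured against the last honest forecast. There is reason for hope. Honest forecasts form a martingale, which gives the learner many identities to test. The usual route to hardness, which encodes a difficult problem in arbitrary forecasts, is closed. A reduction also cannot just make everybody Bayesian, because following the last speaker is then optimal.

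We show that the answer is nevertheless no, assuming subexponential hardness of learning parity with noise (LPN). We construct an attack that an efficient observer cannot tell from a world in which everybody is honest. The attackers know nothing about the label beyond what the last honest expert will say. They only know it sooner, and they know who is still to come. When that second advantage is removed and arrival rates are known, we show that a suitably weighted market succeeds.

**Related Work:** The market in [1] extends the influence limiter of Resnick and Sami [2], whose guarantees are also myopic. The closest computational lower bound that we know is that of Kanade and Steinke [3], who reduce agnostic learning of disjunctions to the sleeping experts problem. Their benchmark need not be calibrated, whereas ours is the Bayes-optimal prediction and the end of a martingale. Read backwards, our benchmark is a probabilistic decision list in the sense of Kearns and Schapire [4], with probabilities supplied by the item. Their algorithm requires those probabilities to approach a fixed value steadily along the list, which martingale paths need not do.

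Our proof borrows several tools. Lemma 1 adapts the dual polynomial for OR [5] and the telescoping dual witnesses [6] for Beigel's ODD-MAX-BIT function [7]. Lemma 3 uses the Vandermonde embedding of Jain, Lin and Saha [8] and the splitting of an equation into short blocks, as in Bangachev et al. [9]. The main new step is to make these cancellations occur on almost every path of a martingale while every honest forecast remains an exact posterior.

## 2 Model and Results

There are $n$ experts, of whom a fixed unknown set of $k$ are honest. For each of $m$ items, the environment chooses a label $y\in\{0,1\}$ and a sequence of forecasts in $[0,1]$ made by distinct experts. These choices may depend on the past. We call the sequence of identities the *schedule*.

The learner knows $n$, $k$ and $m$. It sees the schedule and the forecasts, predicts $\hat q$, and loses $L(\hat q)=(\hat q-y)^2$. As in [1], it sees $y$ only if $\hat q$ is at least a threshold $q_T$. Let $q^*$ be the last honest forecast, or $1/2$ if there is none. The *regret* is
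$$E\sum_{\text{items}}\big(L(\hat q)-L(q^*)\big).$$

Our algorithms obtain feedback as in [1]. With probability $\epsilon$ they *explore*, raising the prediction to at least $q_T$, and they update only on explored items. Suppose the unraised predictions have expected regret at most $B$ on the explored items. The coin is independent of the item, so the total regret is at most $\epsilon m+B/\epsilon$. Regret also never exceeds $m$, so a suitable $\epsilon$ gives $2\sqrt{mB}$. We fix
$$B=2k\big(1+\ln(1+n/k)\big).$$

The statistical question is routine. Apply exponential weights to the $\binom nk$ candidate honest sets, each predicting with its last member. Square loss is $\frac12$-exp-concave, so the regret on explored items is at most $2\ln\binom nk\le B$ [10, Section 3.3].

**Theorem 1** *(Unlimited Computation) Some learner has regret at most $2\sqrt{mB}$ in every environment.*

For the lower bound we make the environment very favorable. Call it *Bayesian* if the items are independent and identically distributed, and:

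1. The schedule is independent of the label.
2. Each honest forecast equals the probability that $y=1$, given the whole schedule and all forecasts up to and including that one.
3. The last honest forecast equals the probability that $y=1$, given the schedule and all forecasts.

By the tower property, each honest forecast is then also the posterior given only the honest forecasts so far, as in the partition model of [1].

An LPN sample is a pair $(\alpha,\langle\alpha,\kappa\rangle+\text{noise})$. Here $\kappa\in\mathbb F_2^N$ is a uniform secret shared by all samples, $\alpha$ is uniform, and the noise bit is 1 with probability $\tau$. Our *LPN assumption* is that, for some rational $\tau\in(0,1/2)$, no randomized algorithm running in time $2^{O(N^{4/5})}$ distinguishes such samples from uniform ones with success probability $2/3$ for all large $N$. The fastest algorithm we know of takes time $2^{O(N/\log N)}$ [11].

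**Theorem 2** *(Computational Barrier) Under the LPN assumption, there are no constants $C,\delta>0$ and learner running in time $\mathrm{poly}(n,m)$ with regret at most $n^Cm^{1-\delta}$ in all Bayesian environments. This holds even if every label is revealed and each item receives only $\mathrm{polylog}(n)$ forecasts.*

The proof is in the Appendix. Its attackers rely on knowing when no honest expert remains, and we now remove that knowledge.

Divide each item into time slots, each holding at most one forecast. Call honest arrivals *unforeseeable* if the learner knows numbers $\pi_s$ such that
$$\Pr[\text{no honest forecast after slot } s\mid \text{history},\ y,\ \text{contents of slots }1,\dots,s]=\pi_s .$$
For example, an honest expert might appear in each slot with a known probability, independently of the label and of everything earlier.

Our market pays for a trade in proportion to the chance that no honest expert will supersede it. Each expert starts with reputation $R=k/n$, and each item opens at price $p_0=1/2$. A forecast $q$ in slot $s$, from an expert with reputation $R$, moves the price to
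$$p_s=\frac{p_{s-1}+Rq}{1+R}.$$
The unraised prediction is the closing price. If the item is explored, that expert's reputation becomes $R'=R\exp\big(\pi_s(L(p_{s-1})-L(q))/2\big)$.

**Theorem 3** *(Unforeseeable Arrivals) If honest arrivals are unforeseeable, this market has regret at most $2\sqrt{mB}$ and uses $O(1)$ operations per forecast. Honest forecasts need not be Bayesian, and attackers may know the label.*

*Proof.* Since $e^{-\pi_sL(p)/2}$ is concave in $p$,
$$e^{-\pi_sL(p_s)/2}\ \ge\ e^{-\pi_sL(p_{s-1})/2}\,\frac{1+R'}{1+R}\ =\ e^{-\pi_sL(q)/2}\,\frac{1+1/R'}{1+1/R}.$$
Let $X_s$ be $L(p_s)-L(q)$ for an honest forecast, $L(p_s)-L(p_{s-1})$ for any other forecast, and 0 for an empty slot. Take logarithms and telescope over one expert's explored items. The sum of $\pi_sX_s$ is at most $2\ln(1+n/k)$ for an honest expert and at most $2k/n$ for an attacker. The total is at most $B$.

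The excess loss on an item is exactly $\sum_sI_sX_s$, where $I_s$ indicates that no honest forecast follows slot $s$. The history, the label and the first $s$ slots determine $X_s$, so $E[I_sX_s]=E[\pi_sX_s]$. The expected regret on explored items is therefore at most $B$. ∎

## 3 Conclusions and Future Work

We asked whether the myopic guarantee of [1] can be extended to the final prediction. Under the LPN assumption, no efficient algorithm can do this, even with exactly Bayesian honest experts. The obstacle is computational, and it disappears when honest arrivals are unforeseeable.

Our construction forces an excess loss of only about $1/n$ per item, over any polynomial horizon. This rules out bounds of the form $\mathrm{poly}(n)\,m^{1-\delta}$, but leaves open whether a small constant excess loss per item is efficiently achievable. Theorem 3 needs the exact values $\pi_s$, and it would be useful to learn them from data.

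## Appendix: Proof of Theorem 2

We first build a reference world in which all forecasts form one martingale. We then reweight it so that the closing experts are occasionally all attackers, in which case the truth is an earlier forecast. The resulting errors nearly cancel in every test that involves few experts. This lets us generate the items from LPN samples, while uniform samples generate the reference world.

**Parameters:** Let $N$ be large and $\theta=1-2\tau$. Let $d=\lceil N^{1/4}\rceil$, and let $r$ be the least power of two with $r\ge N^{4/5}$. Put
$$W=16d^2,\quad S=r^2W,\quad Q=r^{2W},\quad \rho=\frac1{8S},\quad \gamma=\frac{\rho^2}2,\quad D=\frac{6Q}\gamma,\quad M=\frac Q{\rho^7}.$$
Let $K$ be the least integer with $(1+\theta)^K\ge2M^2+1$. Let $t\ge d$ be the least integer with
$$\beta:=\Pr[\mathrm{Bin}(t-d,\tfrac12)<Kd]\le\theta\,2^{-K-3}.$$
Finally, put $\Delta=2^{-t}\gamma^2/Q$ and $w=\lceil\log_2(1/\Delta)\rceil$.

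We have $K=O(d^2\log N)$ and, by a Chernoff bound, $d^3\le t=O(Kd)$. Hence $M$, $2^K$, $2^t$ and $2^w$ are all $2^{o(r)}$. Also $dw\ge N$, so by appending random coordinates we may take the LPN dimension to be $dw$.

We write labels as $Y=2y-1$ and forecasts as $x=2q-1$.

**The experts:** Let $\mathbb F=\mathbb F_{2^w}$. Using dual bases, regard $\alpha$ and $\kappa$ as elements of $\mathbb F^d$ with $\langle\alpha,\kappa\rangle=\mathrm{Tr}\sum_{i<d}\alpha_i\kappa_i$. Write $\kappa(X)=\sum_{i<d}\kappa_iX^i$.

There are $W+t$ *parties*, namely $W$ *pointers* and $t$ *guards*. Give them distinct points $\omega_u\in\mathbb F$. We assume every $\kappa(\omega_u)$ is nonzero, which fails with probability at most $(W+t)2^{-w}=o(1)$.

A schedule is described by a vector $a\in\mathbb F^{W+t}$. Fix $2\log_2r$ elements $\eta_i\in\mathbb F$ that are linearly independent over $\mathbb F_2$. Define the hidden values
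$$z_u=\big(\mathrm{Tr}(\eta_ia_u\kappa(\omega_u))\big)_i\ \text{ for pointers},\qquad c_u=\mathrm{Tr}(a_u\kappa(\omega_u))\ \text{ for guards}.$$
We also read $z_u$ as an integer in $\{0,\dots,r^2-1\}$, so $z$ has $Q$ possible values. If $a$ is uniform, so is $(z,c)$.

An item has $S$ main slots, followed by one slot for each guard. Main slot $s=\ell W+u$, with $0\le \ell<r^2$ and $1\le u\le W$, lies in *level* $\ell$ and belongs to pointer $u$. An expert is a pair (slot, field element), so $n=(S+t)2^w$. A slot belonging to party $u$ is filled by the expert (slot, $a_u$).

The expert in main slot $\ell W+u$ is honest exactly when $z_u=\ell$. The expert in guard $u$'s slot is honest exactly when $c_u=1$. Given $\kappa$, this defines a fixed honest set, whose size does not depend on $\kappa$.

Let $b_s(z)$ indicate that main slot $s$ is honest, and set $b_0=1$. Each $b_s$ depends on at most one pointer. The last honest main slot, $s^*=s^*(z)$, lies in level $\max_uz_u$.

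**The reference world:** Group the levels into $r$ *phases* of $r$ consecutive levels. For a slot $s$ in level $i\in\{0,\dots,r-1\}$ of its phase, define the offset $o_s=\gamma(-1/2)^i$ if $i\le r-2$, and $o_s=0$ if $i=r-1$. Set $x_0=o_0=0$ and
$$x_s=x_{s-1}+o_s-o_{s-1}+J_s,$$
where the jump $J_s$ is drawn independently:
$$J_s=\begin{cases}o_{s-1}&\text{with probability }\rho,\\ \pm\rho&\text{with probability }\rho\pm\dfrac{(1-\rho)o_{s-1}-o_s}{2\rho},\\ 0&\text{with probability }1-3\rho.\end{cases}$$
A phase is *quiet* if all its jumps are zero. At the end of the first quiet phase the path *freezes* and stays constant. Main slot $s$ forecasts $x_s$, all guards forecast $x_S$, and $Y$ is drawn with mean $x_S$.

Call this law $\mu$. Write $E_s$ and $\Pr_s$ for conditioning on $x_0,\dots,x_s$ under $\mu$, with $z$ held fixed. We use three facts.

* **(a)** The path is a martingale with $|x_s|\le S\rho+\gamma\le1/4$. The variance $v_s=E_s(x_{s+1}-x_s)^2$ is zero if the path has frozen. Otherwise $v_s\ge2\rho(\rho-2\gamma)^2\ge\rho^3$.
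* **(b)** From any point, all remaining jumps are zero with probability at least $1-3\rho S>1/2$. In particular, the probability of having no quiet phase is at most $2^{-r}$.
* **(c)** $\Pr_s[x_S=x_s]\ge\rho/2$. If the path is still moving, it suffices that $J_{s+1}=o_s$ and that all later jumps are zero.

Let $e(z,x)=x_{s^*}-x_S$, so that $|e|\le1/2$. A *test* is a function of $z$ that is bounded by 1 in absolute value and depends on at most $d$ pointers.

**Lemma 1** *(Cancellation) For each path $x$ with a quiet phase, there are weights $h_0(z,x)\in[2,D]$ such that $|E_z[h_0\,e\,f]|\le2^{3-r}$ for every test $f$, where $z$ is uniform.*

*Proof.* Let $\lambda_j$ be the Lagrange coefficients that recover the value at 0 of a polynomial of degree at most $d$ from its values at $j=1$ and $j=16i^2$, $1\le i\le d$. Then $\lambda_1>0$, and
$$|\lambda_{16i^2}|=\frac1{16i^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{15i^2}.$$
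The coefficients sum to 1. Their negative parts therefore total at most $1/4$, and their positive parts at most $5/4$.

For a measure $\sigma$ on the values of $z$, let $O_{\ell,j}\sigma$ be the result of overwriting $j$ uniformly chosen distinct pointers with $\ell$. The integral of a test against $O_{\ell,j}\sigma$ is a polynomial in $j$ of degree at most $d$, since the relevant hypergeometric probabilities are. Put $O_\ell^\pm=\sum_j\max(\pm\lambda_j,0)\,O_{\ell,j}$. Then
$$O_\ell^+\sigma-O_\ell^-\sigma\equiv\sigma,\tag{1}$$
where $\equiv$ means agreement on all tests. If $\sigma$ is supported on $\{\max z<\ell\}$, then $O^\pm_\ell\sigma$ is supported on $\{\max z=\ell\}$.

Let the quiet phase start at level $\ell_0$. On $\{\max z=\ell_0+i\}$ we have $e=\gamma(-1/2)^i$ for $0\le i\le r-2$, and $e=0$ for larger $i$.

Consider the signed measure with mass $2e/Q$ at each $z$. Write its restriction to $\{\max z<\ell_0\}$ as $\sigma^+-\sigma_{-1}$, a difference of nonnegative measures with combined mass at most 1. Write its restriction to $\{\max z=\ell_0+i\}$ as $(-1)^iF_i$, where $F_i\ge0$ has mass at most $2^{-i}$. Define
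$$\sigma_0=O^-_{\ell_0}\sigma_{-1}+F_0+\sigma^+,\qquad \sigma_i=O^-_{\ell_0+i}\sigma_{i-1}+F_i\quad(1\le i\le r-2).$$
By induction, $\sigma_i$ has mass at most $2^{1-i}$. When $\max z=\ell_0+i$ with $0\le i\le r-2$, set
$$h_0=2+\frac{Q\,2^i}{\gamma}\,(O^+_{\ell_0+i}\sigma_{i-1})(z)\ \le\ 2+\frac{5Q}\gamma\ \le\ D.$$
Elsewhere set $h_0=2$.

The signed measure $h_0e/Q$ equals $(-1)^i(F_i+O^+_{\ell_0+i}\sigma_{i-1})$ on $\{\max z=\ell_0+i\}$. By (1) and induction, its restriction to $\{\max z\le\ell_0+i\}$ is $\equiv(-1)^i\sigma_i$. Taking $i=r-2$ proves the lemma. ∎

On paths without a quiet phase, put $h_0=0$.

**The items:** Reweighting by $h_0$ would spoil the honest posteriors, so we make two corrections. The first adds weight only where $e=0$:
$$h=h_0+\mathbf 1[x_S=x_{s^*}]\,\frac{D-E_{s^*}h_0}{\Pr_{s^*}[x_S=x_{s^*}]}.$$
By (c), $h_0\le h\le3D/\rho$. Put $G=he=h_0e$. For every path and every test $f$,
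$$E_{s^*}h=D,\qquad |E_z[Gf]|\le2^{3-r}.\tag{2}$$
The second correction will cancel a drift:
$$g=\sum_{i=0}^{S-1}(b_i-b_{i+1})\,(E_iG)\,\frac{x_{i+1}-x_i}{v_i},$$
where terms with $v_i=0$ are omitted. We have $E_0g=0$ and $|g|\le SD/\rho^3$. It follows that $|h-1+g|\le M$ and $2h\le M$.

For a function of $(z,c)$, let $\|\cdot\|$ be the sum of the absolute values of its Fourier coefficients. This norm bounds the function pointwise. Call a character *light* if it involves fewer than $d$ parties. In particular, the constant character is light.

Let $\psi(c)$ be the average of all characters of $c$ that are not light. The average of all characters of $c$ is $\mathbf 1_0:=\mathbf 1[c=0]$. So $\zeta=\psi-\mathbf 1_0$ satisfies $\zeta(0)=0$ and $\|\zeta\|\le2\beta$. For each path,
$$\|\zeta\cdot(h-1+g)\|\le2\beta QM\le\beta2^K\le\theta/8.\tag{3}$$

An item $(a,x,Y)$ is drawn with the following density, relative to uniform $a$ and independent $(x,Y)\sim\mu$:
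$$\nu=\begin{cases}h\,\dfrac{1+Yx_{s^*}}{1+Yx_S}&\text{if }c=0,\\[2mm] 1+\zeta(c)\,(h-1+g)&\text{if }c\ne0.\end{cases}$$
By (3), $0\le\nu\le M$. Its average over $(x,Y)$ is $1+(D-1)\psi(c)$, which has mean 1. So $\nu$ is a probability density.

**Lemma 2** *(Honesty) Independent items with density $\nu$ form a Bayesian environment.*

*Proof.* Fix $a$. We check condition 3, and we show that $E[Y\mid a,x_0,\dots,x_s]=x_s$ whenever $b_s=1$. This gives condition 2 for the main slots, and the case $s=0$ gives condition 1.

Suppose $c=0$. The last honest forecast is $x_{s^*}$, and by construction $E[Y\mid a,x]=x_{s^*}$. Since $E_{s^*}h$ is constant, the path up to $s^*$ has its law under $\mu$. It is thus a martingale, and the claim follows.

Suppose $c\ne0$. Then $E[Y\mid a,x]=x_S$. Some guard is honest and all guards forecast $x_S$, which gives condition 3, and condition 2 for the guards. For a slot with $b_s=1$ we need $E_s[\nu\,(x_S-x_s)]=0$. It suffices to show that
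$$E_s[(h+g)(x_S-x_s)]=0 .$$
Since $s\le s^*$, (2) gives
$$E_s[h(x_S-x_s)]=D\,E_s[x_{s^*}-x_s]-E_sG=-E_sG.$$
By orthogonality of martingale increments,
$$E_s[g(x_S-x_s)]=\sum_{i=s}^{S-1}(b_i-b_{i+1})\,E_s\big[\mathbf 1[v_i>0]\,E_iG\big].$$
The indicator can be dropped. Indeed, $b_i\ne b_{i+1}$ implies $s^*\ge i$, and then $G=0$ on paths frozen by slot $i$. The sum telescopes to $(b_s-b_S)E_sG$. If $b_S=1$, then $G$ vanishes identically. So the sum equals $E_sG$ in either case, as required. ∎

**Generating schedules:** We next show how to draw schedules without knowing $\kappa$.

**Lemma 3** *(Sampling) Let $\Phi=1+\mathbf 1_0A(z)+\phi(z,c)$, where $0\le A\le M$, $\|\phi\|\le\theta/4$, and $\Phi-1$ has no light characters. Given tables of $A$ and $\phi$, a procedure with expected running time $2^{O(r)}$ turns LPN samples into a schedule with density $\Phi$. It turns uniform samples into a uniform schedule.*

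*Proof.* Each character of $(z,c)$ has the form
$$\chi=(-1)^{\mathrm{Tr}\sum_uT_ua_u\kappa(\omega_u)}=(-1)^{\langle\Lambda_\chi(a),\kappa\rangle},\qquad \Lambda_\chi(a)=\Big(\sum_uT_ua_u\omega_u^i\Big)_{i<d},$$
where $T_u\neq0$ exactly when $\chi$ involves party $u$. The map $\Lambda_\chi$ does not depend on $\kappa$. By the Vandermonde determinant, it is onto $\mathbb F^d$ exactly when $\chi$ is not light.

Call a list of characters $(\chi_j)$ *free* if $a\mapsto(\Lambda_{\chi_j}(a))_j$ is onto. Given a free list and signs $\varepsilon_j$, draw samples $(\alpha_j,\text{bit})$ for each $j$ until $(-1)^{\text{bit}}=\varepsilon_j$. Output a uniform solution of the equations $\Lambda_{\chi_j}(a)=\alpha_j$. Uniform samples give a uniform $a$. LPN samples give the density
$$\prod_j(1+\theta\varepsilon_j\chi_j).\tag{4}$$
No nonempty product of the $\chi_j$ is light, because the corresponding sum of maps is onto. Mixing lists of length one with the uniform distribution, we obtain every density $1+\phi'$ such that $\|\phi'\|\le\theta$ and $\phi'$ has no light characters.

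We claim that $K$ independent uniform characters are free with probability at least $1-\beta$. In the matrix of the joint map, guard $u$ contributes the column $(T_{j,u}\omega_u^i)_{j,i}\in\mathbb F^{Kd}$, where the $T_{j,u}$ are independent uniform bits. Reveal these columns one at a time.

If the revealed columns do not span $\mathbb F^{Kd}$, choose a nonzero linear form that annihilates them. It is given by polynomials $f_1,\dots,f_K$ of degree less than $d$, not all zero. While at least $d$ guards are unrevealed, one of them has some $f_j(\omega_u)\ne0$. Reveal that guard. With probability at least $1/2$ we have $\sum_jT_{j,u}f_j(\omega_u)\ne0$, and the rank grows. We get at least $t-d$ such trials and need $Kd$ successes, which proves the claim.

Now choose $z'$ with probability $2A(z')/((1+\theta)^K-1)$. These probabilities sum to at most 1. Choose $K$ uniform characters, and use (4) with $\varepsilon_j=\chi_j(z',0)$. If no $z'$ is chosen or the list is not free, output a uniform schedule.

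The average of (4) over all lists is $(1+\theta\,\mathbf 1[(z,c)=(z',0)])^K$. The resulting density is therefore
$$1+2\cdot\mathbf 1_0A+\phi'',\qquad\|\phi''\|\le\beta2^K\le\theta/8,$$
and its difference from 1 has no light characters. Hence $\phi'=2\phi-\phi''$ has no light characters, and $\|\phi'\|\le\theta$. An equal mixture of this density and $1+\phi'$ is $\Phi$. ∎

**Simulating an item:** Draw $(x,Y)\sim\mu$. If $x$ has no quiet phase, draw $a$ uniformly. Otherwise regard $\nu$ as a function of $(z,c)$, and write
$$\nu-1=\psi\,(h-1)+\mathbf 1_0\,\frac{YG}{1+Yx_S}+\zeta g .$$
Let $\Gamma$ be the light part of $\nu-1$. The first term contributes nothing to $\Gamma$. If $\chi$ is a light character of $z$, then $\chi$ and every $b_i\chi$ are tests. By (2), the coefficient of $\chi$ has absolute value at most $2^{3-r}$ in $G$, and at most $2^{3-r}\cdot2S/\rho^3$ in $g$. Since $\|\mathbf 1_0\|=1$ and $\|\zeta\|\le1$,
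$$\|\Gamma\|\le Q\,2^{3-r}(2+2S/\rho^3)\le M2^{-r}\le\theta/8 .$$

Take $A=\nu(\cdot,0)-1$ and $\phi=\zeta\cdot(h-1+g)-\Gamma$. We have $A\ge0$ because $h\ge2$ and $|x_s|\le1/4$. Together with (3), this shows that Lemma 3 applies, and we draw $a$ with density $\nu-\Gamma$.

On uniform samples, the simulated item comes from the reference world with an independent uniform schedule. On LPN samples, by (b), its law is within $3M2^{-r}$ of the true item law in $L_1$ distance.

It remains to check that the tables can be computed in time $2^{O(r)}$. They require the values $E_sh_0$, $E_sG$ and $\Pr_s[x_S=x_s]$. Given the quiet phase, $h_0$ is an explicit affine function of the positive and negative parts of the $Q$ numbers $e(z',x)$. So each required value is a sum of $O(Q)$ expectations, each involving only the quiet phase and at most three entries of $x$.

All entries are multiples of $\gamma2^{-r}$. The path is a Markov chain once we record whether the current phase has had a nonzero jump and which phase, if any, was quiet. Dynamic programming over $2^{O(r)}$ states therefore gives these values exactly. Truncating the sampling loops adds an error of at most $2^{-r}$ per item.

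**The reduction:** Suppose a learner as in Theorem 2 exists. Let $m=\lceil(8n^C/\Delta)^{1/\delta}\rceil$. Since $1/\Delta\le n$, we have $m=\mathrm{poly}(n)=2^{o(r)}$. The learner's regret is at most $\Delta m/8$, and each item has $S+t=\mathrm{polylog}(n)$ forecasts.

Run the learner on $m$ simulated items, revealing every label. Let $Z$ be the average over the items of
$$(Y-x_S)(\hat x-x_S),\qquad\text{where }\hat x=2\hat q-1 .$$
In the reference world, $E[Y\mid a,x]=x_S$, so $EZ=0$.

Now consider true items with density $\nu$, and let $x^*$ be the last honest forecast. By Lemma 2, $E[Y\mid a,x]=x^*$. The regret therefore equals $\frac14\sum E(\hat x-x^*)^2$, and the average of $E(\hat x-x^*)^2$ is at most $\Delta/2$.

The event that $c=0$, $z=0$ and all jumps are zero has probability at least $2^{-t}/Q$, by (b) and $h\ge2$. On this event $x^*-x_S=\gamma$. Hence $E(x^*-x_S)^2\ge\Delta$. Since
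$$(x^*-x_S)(\hat x-x_S)\ge\tfrac12\big[(x^*-x_S)^2-(\hat x-x^*)^2\big],$$
we obtain $EZ\ge\Delta/4$.

Simulation changes either expectation by $O(mM2^{-r})=o(\Delta)$. As $|Z|\le4$, averaging $O(\Delta^{-2})$ independent runs distinguishes LPN samples from uniform ones with probability at least $2/3$. The total time is $2^{O(r)}=2^{O(N^{4/5})}$, contradicting the LPN assumption. ∎
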